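# ON THE LAGRANGE MULTIPLIER RULE AT ALMOST EVERY LEVEL OF A LIPSCHITZIAN QUASIDIFFERENTIABLE EQUALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

We minimize a function $f$ on the set $\{x\in E_n\mid h(x)=b\}$, all data being locally Lipschitzian and quasidifferentiable. For a single constraint and almost every $b$, Polyakova's necessary condition is shown to hold at every local minimum point without any regularity assumption, and in a stronger form: the point is inf-stationary for a Lagrange function with one fixed multiplier. For $m\ge2$ constraints which are piecewise of class $C^s$, $s>1$, the original condition holds for almost every $b$ if $n-m\le 2s-2$, and the stronger one if $n-m\le\min\{s,2s-2\}$. If all the functions are differences of convex functions, both hold for almost every $b$ when $n-m\le2$. These bounds are sharp.

Key words: Quasidifferentiable Functions, Equality Constraints, Lagrange Multipliers, Regularity Conditions, Morse–Sard Theorem.

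## 1. Introduction

Throughout the paper $f,h_1,\dots,h_m$ are locally Lipschitzian and quasidifferentiable on the Euclidean space $E_n$ (see [8]). Thus the directional derivative of $f$ has the form

$$f'(x,g)=\max_{v\in\underline\partial f(x)}(v,g)+\min_{w\in\bar\partial f(x)}(w,g),\tag{1}$$

with convex compact sets $\underline\partial f(x)$, $\bar\partial f(x)$, and similarly for each $h_i$. Put $h=(h_1,\dots,h_m)$ and

$$\Omega(b)=\{x\in E_n\mid h(x)=b\},\qquad \gamma_0(x)=\{g\in E_n\mid h'(x,g)=0\}.$$

We call $b\in E_m$ the *level*. Let $\Gamma(x)$ be the contingent cone to $\Omega(h(x))$ at $x$. It is always contained in $\gamma_0(x)$. The *regularity condition* is

$$\Gamma(x)=\gamma_0(x).\tag{2}$$

Polyakova [19, Theorem 4] proved that if $m=1$ and (2) holds at a minimum point $x$ of $f$ on $\Omega(b)$, then

$$-\bar\partial f(x)\subset\underline\partial f(x)+\operatorname{cl}\big(\operatorname{cone}(\underline\partial h(x)+w)-\operatorname{cone}(\bar\partial h(x)+v)\big)\tag{3}$$

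for all $v\in\underline\partial h(x)$, $w\in\bar\partial h(x)$. This is the dual form of the following condition, which makes sense for any $m$:

$$f'(x,g)\ge0\quad\forall g\in\gamma_0(x).\tag{4}$$

We shall work with two stronger conditions. The first is that, for some $\nu\ge0$,

$$f'(x,g)+\nu\sum_{i=1}^m|h_i'(x,g)|\ge0\quad\forall g\in E_n.\tag{5}$$

To obtain a dual form, take any $w_0\in\bar\partial f(x)$, $v_i\in\underline\partial h_i(x)$, $w_i\in\bar\partial h_i(x)$. By (1), the left-hand side of (5) is majorized by the support function of the convex compact set in (6). Hence (5) gives

$$0\in\underline\partial f(x)+w_0+\nu\sum_{i=1}^m\operatorname{co}\big\{\underline\partial h_i(x)+w_i,\ -\bar\partial h_i(x)-v_i\big\}.\tag{6}$$

For $m=1$ this is (3) with the closure removed and the multipliers bounded.

The second condition is the classical Lagrange rule: for some $\lambda\in E_m$,

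$$f'(x,g)\ge(\lambda,h'(x,g))\quad\forall g\in E_n.\tag{7}$$

Equivalently, $-\bar\partial L(x)\subset\underline\partial L(x)$, where $L=f-(\lambda,h)$. Clearly (7) implies (5), and (5) implies (4). If all the directional derivatives at $x$ are linear, the three conditions coincide.

**Example 1.** On $E_2$ let $f(x)=|x^{(2)}|-|x^{(1)}|$ and $h(x)=x^{(1)}$. The origin minimizes $f$ on $\Omega(0)$, but (7) would require both $\lambda\le-1$ and $\lambda\ge1$. So at an individual level (7) can fail even for a linear constraint. For $f(x)=x^{(1)}$ and $h(x)=(x^{(1)})^2$, even (4) fails at the level $0$.

Our main result, Theorem 2, says that for $m=1$ such levels form a null set, that is, a set of Lebesgue measure zero. At every other level, hypothesis (2) can be deleted from Polyakova's theorem and conclusion (3) can be replaced by (7). Nothing is asserted about a level prescribed in advance.

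In [19] a system is reduced to the single equation $\max_i|h_i|=0$. The level $0$ of this function may be exceptional, so we must treat systems separately. Their behaviour depends on the class of $h$:

- For $s=k+\beta$, with $k\ge0$ an integer and $0<\beta\le1$, the class $C^s$ consists of the functions whose derivatives of order $k$ are locally $\beta$-Hölder. For integer $s$ it contains all $s$ times continuously differentiable functions.
- A continuous function is *piecewise* $C^s$ if, locally, it is a selection of finitely many $C^s$ functions, called its pieces.
- A function is *d.c.* if it is a difference of two finite convex functions.

For mappings these terms apply to each component. The table shows when, for almost every $b$, each condition holds at all local minimum points. All the bounds in it are sharp (Theorem 5).

| Constraints | Regularity (2) | Conditions (4), (5) | Lagrange rule (7) |
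|---|---|---|---|
| $m=1$, general | $n=1$ | all $n$ | all $n$ |
| $m\ge2$, general | $n\le m$ | $n\le m$ | $n\le m$ |
| $m\ge2$, piecewise $C^s$, $s>1$ | $n-m\le s-1$ | $n-m\le2s-2$ | $n-m\le\min\{s,2s-2\}$ |
| $m\ge2$, d.c. | $n-m\le1$ | $n-m\le2$ | $n-m\le2$ (for d.c. $f$) |

Other necessary conditions for quasidifferentiable equality constraints are due to Shapiro [21] and Dolgopolik [9,10]. The strongest known to us, those of [9,10], are of the type (5), (6). They require a constraint qualification, and their multipliers depend on the elements chosen in the quasidifferentials. Another qualification was recently studied by Abbasov [1].

Results for almost every level go back to Clarke [6], who used the monotonicity of the optimal value under inequality constraints, and to Spingarn and Rockafellar [22]. For equality constraints the usual method is to prove regularity by a theorem of Sard type. This has been done for selections of $k$ times continuously differentiable mappings with $k\ge n-m+1$ by Barbet, Dambrine, Daniilidis and Rifford [3], for certain Lipschitzian mappings with $n=m$ by Ha [12], and for definable data (see [5]). For the classes in the table this method cannot go beyond the column headed (2). We include that column mainly for comparison.

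## 2. Regularity of the constraints at almost every level

The components of a locally Lipschitzian mapping $G$ will be called *independent* at $x$ if every matrix in the Clarke generalized Jacobian $\partial_{Cl}G(x)$ has linearly independent rows. We use three facts from [7, Section 2.6]: $\partial_{Cl}G$ is upper semicontinuous with convex compact values; the $i$-th row of each of its matrices lies in $\partial_{Cl}G_i$; and $G(y')-G(y)=M(y'-y)$ for some $M\in\operatorname{co}\partial_{Cl}G([y,y'])$.

The four lemmas of this section are of known types, and we prove them in the form needed. The first is a continuous version of the Lyusternik theorem (compare [2]).

**Lemma 1.** *Let $G(x_0)=0$ and let the components of $G$ be independent at $x_0$. Then there are an open set $U\ni x_0$, a constant $C$ and a continuous mapping $\pi:U\to G^{-1}(0)$ such that*

$$\|\pi(y)-y\|\le C\|G(y)\|\quad\forall y\in U.\tag{8}$$

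**Proof.** Choose an open ball $B$ with centre $x_0$ and radius $\delta$, and a convex compact set $\mathcal M$ of matrices with independent rows which contains $\partial_{Cl}G(y)$ for all $y\in B$. There are $0<\sigma<\Lambda$ with $\sigma\|r\|\le\|M^Tr\|\le\Lambda\|r\|$ for all $M\in\mathcal M$ and all $r$.

Let $w(r)$ be the element of least norm in $\{M^Tr\mid M\in\mathcal M\}$. It depends continuously on $r$, and $(r,Mw(r))\ge\|w(r)\|^2$ for $M\in\mathcal M$. Put $T(y)=y-\Lambda^{-2}w(G(y))$, so that $\|T(y)-y\|\le\|G(y)\|/\Lambda$. If $y,T(y)\in B$, the mean value formula gives

$$\|G(T(y))\|^2\le\|G(y)\|^2-\Lambda^{-2}\|w(G(y))\|^2\le\theta^2\|G(y)\|^2,\qquad\theta=(1-\sigma^2/\Lambda^2)^{1/2}.$$

Set $C=1/(\Lambda(1-\theta))$ and $U=\{y\mid\|y-x_0\|+C\|G(y)\|<\delta\}$. For $y\in U$ the iterates $T^j(y)$ remain in $B$, and they converge uniformly on $U$. Their limit is the required mapping. ∎

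If $h_1,\dots,h_m$ are independent at $x$ and $g\in\gamma_0(x)$, then (8) with $G=h-h(x)$ gives $\pi(x+\alpha g)=x+\alpha g+o(\alpha)$. Thus independence implies (2).

By a *$d$-set* we mean a Lipschitzian image of a compact subset of $E_d$. A compact subset of a $d$-set is again a $d$-set. We call a mapping $G$ *$s$-flat* on $X$ if $X$ is a countable union of sets on each of which, with its own constant $C$,

$$\|G(z')-G(z)\|\le C\|z'-z\|^s.\tag{9}$$

The next lemma uses the density argument familiar from the borderline cases of Sard's theorem [4,15].

**Lemma 2.** *Let $s>1$, $1\le c\le m$ and $d-m\le c(s-1)$. Let $A$ be a $d$-set and let $F=(F_1,F_2):A\to E_{m-c}\times E_c$ be Lipschitzian. If $F_2$ is $s$-flat on every level set of $F_1$, then $F(A)$ is null.*

**Proof.** Composing with a parametrization, we may assume that $A\subset E_d$. The case $d<m$ is trivial. Otherwise $e=d-m+c$ satisfies $1\le e\le sc$. We first show that a mapping $G:X\to E_c$ satisfying (9) has a null image in two cases.

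(i) *The Hausdorff measure $\mathcal H^e(X)$ is zero.* This is clear, since a subset of diameter $\delta\le1$ has an image of outer measure $O(\delta^{sc})=O(\delta^e)$.

(ii) *$X$ is a bounded subset of $E_e$.* Extending $G$ by continuity, we may take $X$ compact. By (i), only its density points need be considered. Let $z$ be one of them and let $k$ be a positive integer. If $z'\in X$ is close enough to $z$, each point dividing $[z,z']$ into $k$ equal parts is within $\|z'-z\|/k$ of a point of $X$. Summing (9) along these points gives

$$\|G(z')-G(z)\|\le 3^sCk^{1-s}\|z'-z\|^s.$$

Fix $\varepsilon>0$, and let $X_j$ consist of those $z\in X$ for which $\|G(z')-G(z)\|\le\varepsilon\|z'-z\|^s$ whenever $z'\in X$ and $\|z'-z\|\le1/j$. These sets increase with $j$ and, since $s>1$, cover the density points. Covering $X$ by $O(j^e)$ cubes of diameter $1/j$, we find that $G(X_j)$ has outer measure at most $C'\varepsilon^c$, with $C'$ independent of $j$ and $\varepsilon$. Letting $j\to\infty$ and then $\varepsilon\to0$ proves (ii).

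Now extend $F_1$ to a Lipschitzian mapping on $E_d$. By [11, 3.2.22], almost every level set of $F_1$ is covered by an $\mathcal H^e$-null set and countably many Lipschitzian images of bounded subsets of $E_e$. (For $c=m$ the only level set is $E_d$ itself.) Hence almost every section of the compact set $F(A)$ is null, and Fubini's theorem completes the proof. ∎

**Lemma 3** (Morse [16], Norton [17]). *A mapping $G$ of class $C^s$, $s>1$, on an open subset of $E_d$ is $s$-flat on the set $\{DG=0\}$.*

**Proof.** We claim the following for $r>0$, $\Psi\in C^r$ and $A\subset\Psi^{-1}(0)$. The set $A$ is a countable union of sets $\theta_i(A_i)$, where $\theta_i$ is a bi-Lipschitzian mapping of a ball $B_i$ of dimension at most $d$ into the domain of $\Psi$, $A_i\subset B_i$, and

$$\|\Psi(\theta_i(y))\|\le C_i\|y-z\|^r\quad\forall z\in A_i,\ y\in B_i.$$

This is obvious if $r\le1$ or $d=0$, and we use induction on $\lceil r\rceil+d$. On $A\cap\{D\Psi=0\}$, apply the claim to $D\Psi\in C^{r-1}$ and integrate along the curve $\theta_i([z,y])$. The rest of $A$ lies on finitely many $C^r$ hypersurfaces, by the implicit function theorem. In local charts of these the claim applies with $d-1$ in place of $d$.

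To obtain the lemma, take $\Psi=DG$, $r=s-1$, and integrate once more. ∎

Let $\Sigma$ be the set of points at which at least one of $f,h_1,\dots,h_m$ has a nonlinear directional derivative. For convex functions a more precise form of the next lemma is given in [25].

**Lemma 4.** *The set $\Sigma$ is covered by countably many $(n-1)$-sets.*

**Proof.** Let $u$ be one of the functions, with $u'(x,\cdot)$ nonlinear. There are rational vectors $e\ne0$ and $g$ such that $u'(x,g)\ne u'(x,e+g)-u'(x,e)$. After replacing $u$ by $-u$ if necessary, we find rational $r_1<r_2$ and $\delta>0$ such that, for $0\le\alpha\le\delta$,

$$u(x+\alpha g)-u(x)\le r_1\alpha,\qquad u(x+\alpha e+\alpha g)-u(x+\alpha e)\ge r_2\alpha.$$

Let $x,y$ satisfy these inequalities with the same data and lie in a fixed ball of diameter $\delta\|e\|$. Label them so that $y-x=\alpha e+z$, with $\alpha\ge0$ and $z\perp e$. The first inequality at $y$ and the second at $x$ give $(r_2-r_1)\alpha\le2\Lambda\|z\|$, where $\Lambda$ is a Lipschitz constant of $u$ on a larger ball. So all such points lie on a Lipschitzian graph over $e^\perp$. Countably many data and balls suffice. ∎

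For $1\le c\le m$, let $Z_c$ be the set of points at which no $m-c+1$ of the functions $h_i$ are independent.

**Theorem 1.**

(a) *Let $h$ be piecewise $C^s$, $s>1$. Then $h(Z_c)$ is null if $n-m\le c(s-1)$, and $h(Z_1\cap\Sigma)$ is null if $n-m\le s$.*

(b) *Let $h$ be d.c. Then $h(Z_c)$ is null if $n-m\le c$. If $f$ is also d.c. and $n-m\le2$, then $h(Z_1\cap\Sigma)$ is null.*

*In particular, (2) holds throughout $\Omega(b)$ for almost every $b$ if $n-m\le s-1$ in case (a), and if $n-m\le1$ in case (b).*

**Proof.** (a) By Lemma 4, it suffices to show that $h(Z_c\cap S)$ is null for every $d$-set $S$ with $d-m\le c(s-1)$. We work in an open set $U$ on which each $h_i$ has finitely many pieces.

Construct a finite family of $C^s$ submanifolds, starting from $U$. Whenever $W$ belongs to the family and $u,\tilde u$ are pieces of the same $h_i$, add the set of points of $W$ at which $u=\tilde u$ and the differential of $(u-\tilde u)|_W$ is nonzero. This set is empty or has codimension one in $W$, so the process terminates.

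Given $x\in Z_c\cap U$, take a manifold $W\ni x$ of least dimension in the family. The pieces of $h_i$ active at $x$ then have the same differential on the tangent space $T_xW$. Choose one active piece for each $i$, obtaining a mapping $F\in C^s$ with $F(x)=h(x)$. The set $\partial_{Cl}h_i(x)$ lies in the convex hull of the active gradients [20, Proposition 4.3.1]. Therefore any components of $F$ whose differentials are linearly independent on $T_xW$ correspond to functions $h_i$ independent at $x$. It follows that $F|_W$ has rank $m-c'$ at $x$ for some $c'\ge c$.

Fix $W$, $F$, $c'$ and a splitting $F=(F_1,F_2)$ into $m-c'$ and $c'$ components. Let $W_0$ be the open part of $W$ on which $F_1|_W$ is a submersion, and let $A$ be the $\sigma$-compact set of points of $S\cap W_0$ where $F|_W$ has rank $m-c'$. The level sets of $F_1$ in $W_0$ are $C^s$ manifolds, and the restriction of $F_2$ to them has zero differential at the points of $A$. Lemma 3, applied in charts, and Lemma 2 show that $F(A)$ is null. Finitely many such sets cover $h(Z_c\cap S\cap U)$.

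(b) Write $h_i=u_i-\tilde u_i$ with convex $u_i,\tilde u_i$. For the second assertion write also $f=u_0-\tilde u_0$. Let $\phi$ be the sum of all these convex functions, and let $\partial$ denote the subdifferential of convex analysis.

Take $x\in Z_c$ and $\xi$ in the relative interior of $\partial\phi(x)$. Put

$$\Delta(y)=\phi(y)-\phi(x)-(\xi,y-x),\qquad V=(\partial\phi(x)-\partial\phi(x))^\perp.$$

By the choice of $\xi$, there is $\delta>0$ such that $\Delta(y)\ge\delta\operatorname{dist}(y-x,V)$ for all $y$. Decompose $\xi=\sum(\xi_i+\tilde\xi_i)$, where $\xi_i\in\partial u_i(x)$ and $\tilde\xi_i\in\partial\tilde u_i(x)$. Let $M$ be the matrix with rows $\xi_i-\tilde\xi_i$, $1\le i\le m$. The linearization errors of the convex functions are nonnegative and add up to $\Delta$, so

$$\|h(y)-h(x)-M(y-x)\|\le\Delta(y).$$

Every element of $\partial_{Cl}h_i(x)\subset\partial u_i(x)-\partial\tilde u_i(x)$ agrees on $V$ with the $i$-th row of $M$. Since $x\in Z_c$, the subspace $MV$ is contained in a subspace $Y$ of dimension $m-c$. The two estimates above give $\operatorname{dist}(h(y)-h(x),Y)\le C\Delta(y)$.

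We now use Minty's parametrization [14]. The mapping $R=(I+\partial\phi)^{-1}$ is single-valued and nonexpansive on $E_n$. Put $F=h\circ R$ and $z=x+\xi$, so that $F(z)=h(x)$. For any $z'$, let $y=R(z')$ and $\xi'=z'-y\in\partial\phi(y)$. Then

$$\Delta(y)\le(\xi'-\xi,y-x)\le\|z'-z\|^2.$$

The subspace $Y$ is a graph over some $m-c$ coordinates. For the corresponding splitting $F=(F_1,F_2)$ and some integer $k$ we therefore have

$$\|F_2(z')-F_2(z)\|\le k\big(\|F_1(z')-F_1(z)\|+\|z'-z\|^2\big)\quad\forall z'\in E_n.\tag{10}$$

For a fixed splitting and a fixed $k$, the points $z$ satisfying (10) form a closed set. Lemma 2 with $s=2$, $d=n$ applies to its compact subsets, which proves the first assertion.

If $f$ is d.c. and $x\in Z_1\cap\Sigma$, then $\partial\phi(x)$ is not a singleton. We can then choose $\xi$ so that $z$ has a rational coordinate. Thus $z$ lies on one of countably many hyperplanes, and Lemma 2 applies with $d=n-1$, $c=1$. ∎

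For ordinary critical points of d.c. functions and mappings on the plane, a Morse–Sard theorem was proved by Pavlica and Zajíček [18], following Landis.

## 3. Necessary conditions for a minimum under a single constraint

The optimal value under an equality constraint need not be monotone in $b$. We replace it by countably many minimax values which are monotone. Differentiation of a monotone value function is the idea of [6] and, for minimax values, of Struwe [23]. A *rational ball* is an open ball with rational centre and radius.

**Lemma 5.** *Let $\varphi$ and $\eta$ be continuous real functions on an open set $U\subset E_n$. There is a null set $N\subset E_1$ with the following property. If $b\notin N$ and $x$ is a local minimum point of $\varphi$ on $\{\eta=b\}$, then there is a number $\lambda$ such that*

$$\limsup_{\alpha\to+0}\frac{\lambda\,(\eta(x+\alpha g)-b)}{\alpha}\le\varphi^\uparrow(g):=\limsup_{\alpha\to+0}\frac{\varphi(x+\alpha g)-\varphi(x)}{\alpha}\tag{11}$$

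*for every $g$ with $\eta(x+\alpha g)-b=O(\alpha)$ as $\alpha\to+0$.*

**Proof.** For a rational ball $B$ with $\operatorname{cl}B\subset U$ and points $q,y\in B$, put

$$\mu_B(q,y)=\inf_\ell\ \max_{z\in\ell}\varphi(z),$$

where $\ell$ ranges over the paths in $B$ from $q$ to $y$. If $\varphi(q)<t$, then $\{y\in B\mid\mu_B(q,y)<t\}$ is the connected component of the open set $B\cap\{\varphi<t\}$ containing $q$. For rational $q\in B$ and $\sigma=\pm1$ define

$$V_{B,q,\sigma}(\beta)=\inf\{\mu_B(q,y)\mid y\in B,\ \sigma\eta(y)\ge\sigma\beta\},$$

the infimum of the empty set being taken as $\sup_B\varphi$. Each of these countably many functions is finite and monotone on $E_1$.

Let $N$ consist of the points at which one of these functions is not differentiable, together with the infima and suprema of $\eta$ on the nonempty sets

$$\{y\in B\mid\mu_B(q,y)<\mu_B(q,q')\},\qquad q,q'\in B\ \text{rational}.\tag{12}$$

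By Lebesgue's theorem on monotone functions, $N$ is null.

Let $b\notin N$, let $x$ be a local minimum point, and put $t=\varphi(x)$. Choose $B\ni x$ such that $\varphi\ge t$ on $B\cap\{\eta=b\}$. Call $g$ a *descent direction* if $\varphi^\uparrow(g)<0$. If there is none, take $\lambda=0$.

For a descent direction $g$, the points $x+\alpha g$ with small $\alpha>0$ lie in one component $C_g$ of $B\cap\{\varphi<t\}$. The interval $\eta(C_g)$ does not contain $b$, whereas $x\in\operatorname{cl}C_g$. Hence $b$ is an endpoint of this interval. Moreover, every point of $C_g$ can be joined to $x$ by a path in $B$ on which $\varphi\le t$.

We claim that $C_g$ does not depend on $g$. Suppose that $C_g\ne C_{g'}$, and take rational points $q\in C_g$, $q'\in C_{g'}$. They lie in different components but can be joined through $x$, so $\mu_B(q,q')=t$. Then $C_g$ is one of the sets (12), and $b\in N$, a contradiction.

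Denote the common component by $C$. Choose a rational $q\in C$ and the sign $\sigma$ for which $\sigma\eta<\sigma b$ on $C$, and write $V=V_{B,q,\sigma}$. Any point $y\in B$ with $\sigma\eta(y)\ge\sigma b$ lies outside $C$, so $\mu_B(q,y)\ge t$. Since $\mu_B(q,x)=t$, we get $V(b)=t$.

Next we show that, for every $g$ and every real $\kappa>\varphi^\uparrow(g)$,

$$\mu_B(q,x+\alpha g)\le t+\kappa\alpha\quad\text{for all small }\alpha>0.\tag{13}$$

Choose $\alpha_0>0$ such that $x+\alpha g\in B$ and $\varphi(x+\alpha g)\le t+\kappa\alpha$ for $0\le\alpha\le\alpha_0$. If $\kappa\ge0$, join $q$ to $x$ as above and continue along the ray. If $\kappa<0$, then $g$ is a descent direction and $x+\alpha_0g\in C$. Join $q$ to this point by a fixed path in $C$, on which $\varphi\le t_0<t$, and then go back along the ray to $x+\alpha g$. On the whole path $\varphi\le\max\{t_0,t+\kappa\alpha\}$. This proves (13).

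By (13) and the definition of $V$,

$$V(\eta(x+\alpha g))-V(b)\le\kappa\alpha.$$

Put $\lambda=V'(b)$. If $\eta(x+\alpha g)-b=O(\alpha)$, the left-hand side equals $\lambda(\eta(x+\alpha g)-b)+o(\alpha)$. Dividing by $\alpha$, passing to the upper limit and letting $\kappa$ decrease to $\varphi^\uparrow(g)$, we obtain (11). ∎

**Theorem 2.** *Let $f$ and $h$ be real functions, locally Lipschitzian and quasidifferentiable on $E_n$. Then, for almost every $b\in E_1$, each local minimum point $x$ of $f$ on $\Omega(b)$ has a multiplier $\lambda\in E_1$ such that*

$$-\bar\partial L(x)\subset\underline\partial L(x),\qquad L=f-\lambda h.$$

*In particular, (3)–(7) all hold at $x$, whether or not the regularity condition does.*

**Proof.** Apply Lemma 5 with $\varphi=f$ and $\eta=h$. Inequality (11) then holds for every $g$ and reads $\lambda h'(x,g)\le f'(x,g)$. This is (7). ∎

## 4. Necessary conditions for a minimum under several constraints

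At almost every level, one of the constraints can be exempted from any qualification.

**Theorem 3.** *Let $m\ge2$. For almost every $b\in E_m$ the following holds at each local minimum point $x$ of $f$ on $\Omega(b)$.*

(a) *If some $m-1$ of the functions $h_i$ are independent at $x$, then (5) holds.*

(b) *If all $m$ of them are independent at $x$, then (7) holds.*

**Proof.** (a) It is enough to treat the subsystem $\hat h=(h_1,\dots,h_{m-1})$. Let $X$ be the set of points $x$ such that $x$ is a local minimum point of $f$ on $\Omega(h(x))$, the components of $\hat h$ are independent at $x$, and (5) fails.

The set $X$ is Borel. Indeed, independence is an open condition, and (5) can be tested with integer $\nu$ and rational $g$. As for local minimality, for each rational ball $B$ the set

$$\{x\mid\exists y\in B:\ h(y)=h(x),\ f(y)<f(x)\}$$

is $\sigma$-compact. Thus $h(X)$ is analytic, and hence Lebesgue measurable. By Fubini's theorem it suffices to prove that $h_m(X\cap\{\hat h=\hat b\})$ is null for each $\hat b\in E_{m-1}$.

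Cover $X\cap\{\hat h=\hat b\}$ by countably many sets $U$ given by Lemma 1 for $G=\hat h-\hat b$. On each $U$ apply Lemma 5 to

$$\varphi=f\circ\pi,\qquad\eta=h_m\circ\pi,$$

obtaining a null set $N_U$. Suppose that $x\in X\cap U$, $\hat h(x)=\hat b$ and $b_m=h_m(x)\notin N_U$. Since $\pi$ is continuous and $\pi(x)=x$, the point $x$ is a local minimum point of $\varphi$ on $\{\eta=b_m\}$. By (8) and the Lipschitz property, there is a constant $C_1$ such that, for all $g$,

$$\varphi^\uparrow(g)\le f'(x,g)+C_1\|\hat h'(x,g)\|,$$

$$\limsup_{\alpha\to+0}\frac{|\eta(x+\alpha g)-b_m|}{\alpha}\le|h_m'(x,g)|+C_1\|\hat h'(x,g)\|.$$

Now (11) gives

$$f'(x,g)+|\lambda|\,|h_m'(x,g)|+C_1(1+|\lambda|)\|\hat h'(x,g)\|\ge0\quad\forall g.$$

This implies (5), contrary to $x\in X$. Hence $h_m(X\cap\{\hat h=\hat b\})$ is contained in the union of the sets $N_U$.

(b) This part follows from the usual value-function argument. For each rational ball $B$ and positive integer $\nu$, the function

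$$v_{B,\nu}(\beta)=\inf_{y\in B}\big(f(y)+\nu\|h(y)-\beta\|\big)$$

is Lipschitzian. By Rademacher's theorem, for almost every $b$ all these functions are differentiable at $b$.

Take such a $b$ and apply Lemma 1 to $h-b$ at $x$. For a suitable integer $\nu$ and all $y$ in a small rational ball $B\ni x$,

$$f(y)+\nu\|h(y)-b\|\ge f(\pi(y))\ge f(x).$$

Thus $v_{B,\nu}(b)=f(x)$, while $f(y)\ge v_{B,\nu}(h(y))$ on $B$. Taking directional derivatives at $x$ gives (7) with $\lambda=\nabla v_{B,\nu}(b)$. ∎

**Theorem 4.** *Let $m\ge2$, and let $f,h_1,\dots,h_m$ be locally Lipschitzian and quasidifferentiable on $E_n$. For almost every $b\in E_m$ the following holds at each local minimum point of $f$ on $\Omega(b)$.*

(a) *If $n\le m$, then (7) holds.*

(b) *If $h$ is piecewise $C^s$, $s>1$, and $n-m\le2s-2$, then (4)–(6) hold. If in addition $n-m\le s$, then (7) holds.*

(c) *If $h$ is d.c. and $n-m\le2$, then (4)–(6) hold. If in addition $f$ is d.c., then (7) holds.*

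**Proof.** (a) If $n<m$, then $h(E_n)$ is null. Let $n=m$. By Rademacher's theorem and the area formula, for almost every $b$ both $f$ and $h$ are differentiable at all points of $\Omega(b)$, and $Dh$ is invertible there. This gives (7). It also gives (2), since $\gamma_0(x)=\{0\}$, and the argument is equally valid for $n=m=1$.

(b), (c) By Theorem 1, $\Omega(b)$ does not meet $Z_2$ for almost every $b$. Theorem 3(a) therefore gives (5), and with it (4) and (6).

Under the additional hypotheses, Theorem 1 also shows that $\Omega(b)$ does not meet $Z_1\cap\Sigma$ for almost every $b$. Let $x$ be a local minimum point. If $x\notin\Sigma$, all the directional derivatives are linear and (7) follows from (4). If $x\in\Sigma$, then $x\notin Z_1$, and (7) follows from Theorem 3(b). ∎

**Remark.** If $h$ is d.c. and $n-m\le1$, Theorems 1 and 3(b) give (7) for almost every $b$ without assuming that $f$ is d.c. We do not know whether this assumption is needed when $n-m=2$.

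## 5. Sharpness of the bounds

**Theorem 5.** *Let $s>1$. In each case below there are a mapping $h:E_n\to E_m$ of class $C^s$ and a function $f$ such that, for almost every $b\in[0,1]^m$, the indicated condition fails at a global minimum point of $f$ on $\Omega(b)$.*

(a) *If $m\ge1$ and $n-m>s-1$: condition (2), with $f$ d.c.*

(b) *If $m\ge2$ and $n-m>2s-2$: condition (4), with $f$ linear and with no isolated points in $\Omega(b)$.*

(c) *If $m\ge2$ and $n-m>s$: condition (7), with $f$ the minimum of two continuously differentiable functions.*

Taking $s$ close to $1$ shows that the first two rows of the table are sharp. Taking $s=2$ does the same for the last row, because the mappings constructed below then have Lipschitzian derivatives and so are d.c.

**Proof.** Adding a new variable together with a constraint which fixes its value leaves $n-m$ unchanged. So we may take $m=1$ in (a) and $m=2$ in (b) and (c). These cases are Examples 2–4. They rest on one self-similar construction, of the kind introduced by Whitney [24] and Kaufman [13].

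Fix $l\ge2$ and a finite alphabet $J$. For a suitable constant $\kappa_l>0$ and $\rho=\kappa_l|J|^{-1/l}$, we can place disjoint closed balls of radius $6\rho$, with centres $a_j$, $j\in J$, in the half-ball $\{y\in E_l\mid\|y\|<1,\ y^{(1)}<0\}$. Put $S_j(y)=a_j+\rho y$. For a word $\tau=j_1\dots j_k$ put

$$S_\tau=S_{j_1}\circ\dots\circ S_{j_k},\qquad r_\tau(y)=\|S_\tau^{-1}(y)\|,\qquad B_\tau=\{r_\tau\le6\}.$$

Balls $B_\tau$ with words of equal length are disjoint, and $B_{\tau j}\subset\{r_\tau<1\}$. Hence the *shells* $\{1\le r_\tau\le6\}$ are pairwise disjoint and do not meet the Cantor set

$$K=\bigcap_k\bigcup_{|\tau|=k}B_\tau .$$

The points of $K$ correspond to infinite words. A point outside $K$ lies in only finitely many $B_\tau$.

Choose infinitely differentiable functions $\chi_i:[0,\infty)\to[0,1]$ such that

- $\chi_1=1$ on $[0,4]$ and $\chi_1=0$ on $[5,\infty)$;
- $\chi_2=1$ on $[0,2]$ and $\chi_2=0$ on $[3,\infty)$;
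- $\chi_3=1$ on $[2,3]$ and $\chi_3=0$ outside $(1,4)$.

All sums below run over the nonempty words $\tau=j_1\dots j_k$, and terms with equal $k$ have disjoint supports. We use the following observation. If, for each $i$, the derivatives of order $i$ of the terms are $O(A^{-k}R^{ki})$, where $R\ge1$, then their $C^s$ norms are $O(A^{-k}R^{ks})$. So the series converges in $C^s$ when $A>R^s$. When $A>R$ it converges uniformly together with its first derivatives.

**Example 2** (case (a)). Here $l=n>s$. Let $J=\{0,\dots,P-1\}$, with the integer $P$ so large that $P\rho^s>1$. Number the centres so that $a_j^{(1)}$ is nondecreasing in $j$. Take $h=p$, where

$$p(y)=\sum_\tau P^{-k}j_k\,\chi_1(r_\tau(y)).\tag{14}$$

Then $p\in C^s$ and $\nabla p=0$ on $K$. At the point of $K$ with word $j_1j_2\dots$ the value of $p$ is $\sum j_kP^{-k}$.

For irrational $b\in[0,1]$ the set $\Omega(b)\cap K$ is therefore a single point $y_b$. It minimizes the d.c. function $f=\operatorname{dist}^2(\cdot,K)$, and $\gamma_0(y_b)=E_l$.

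Any other point $y\in\Omega(b)$ lies in a shell, since otherwise $p(y)$ would be rational. Let this be the shell of the word $\tau j'$, where $|\tau|=k\ge0$. By (14), the expansion of $b$ in base $P$ begins with $\tau j$ for some $j<j'$. The centres of $B_{\tau j}$ and $B_{\tau j'}$ are more than $12\rho^{k+1}$ apart. By our numbering, moving the first centre in the direction $-e_1=(-1,0,\dots,0)$ does not decrease this distance. Also $y_b$ is within $\rho^{k+1}$ of the first centre.

Hence $y$ is at distance at least $5\rho^{k+1}$ from the ray $\{y_b-\alpha e_1\mid\alpha\ge0\}$, while $\|y-y_b\|\le2\rho^k$. It follows that $-e_1\notin\Gamma(y_b)$, and (2) fails.

**Example 3** (case (b)). Here $l=n>2s$, so $l\ge3$. Let $J=\{0,\dots,P-1\}^2$, with $P$ so large that $P\rho^s>1$. Write $y=(y^{(1)},\bar y)$. Choose an infinitely differentiable mapping $\psi$ of $E_l$ onto $[0,1]^2$ which depends only on $y^{(1)}$ and $\|\bar y\|$ and has compact support in $\{\|y\|<1,\ y^{(1)}>0,\ \bar y\ne0\}$. Put $f(y)=y^{(1)}$ and

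$$h(y)=\sum_\tau P^{-k}\Big[\big(j_k^{(1)}\chi_1(r_\tau(y)),\ j_k^{(2)}\chi_2(r_\tau(y))\big)+\psi(S_\tau^{-1}(y))\Big].$$

Then $h\in C^s$ and $Dh=0$ on $K$. If both coordinates of $b\in[0,1]^2$ are irrational, $\Omega(b)\cap K$ is again a single point $y_b$.

The sets $D_\tau=S_\tau(\operatorname{supp}\psi)$ are disjoint from each other, from the shells and from $K$. At a point outside $K$ and all the $D_\tau$, the sum is finite and at most one of the numbers $\chi_1(r_\tau)$, $\chi_2(r_\tau)$ is not an integer. So one coordinate of $h$ is rational there, and the point is not in $\Omega(b)$.

On $D_\tau$ we have $h=\sum_{i\le k}j_iP^{-i}+P^{-k}\psi\circ S_\tau^{-1}$. Thus $\Omega(b)$ meets $D_\tau$ exactly when $\tau$ is an initial segment of the word of $y_b$. In that case the intersection is a union of spheres of dimension $l-2\ge1$, and on it $f>f(S_\tau(0))>f(y_b)$. These intersections accumulate at $y_b$.

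Therefore $\Omega(b)$ has no isolated points, and $y_b$ is the only global minimum point. Since $\gamma_0(y_b)=E_l$ and $\nabla f\ne0$, condition (4) fails.

**Example 4** (case (c)). Here $x=(t,y)\in E_1\times E_l$, with $l=n-1>s+1$. Let

$$J=\{0,\dots,P-1\}\times\{0,\dots,Q-1\},\qquad Q=\lfloor P^s\rfloor+1,$$

with $P$ so large that $P\rho=\kappa_lP(PQ)^{-1/l}>1$. Put $p_\tau=\sum_{i\le k}j_i^{(1)}P^{-i}$ and

$$p(y)=\sum_\tau P^{-k}j_k^{(1)}\chi_1(r_\tau(y)),\qquad\omega(y)=3\sum_\tau P^{-k}\chi_3(r_\tau(y)),$$

$$q(t,y)=\sum_\tau Q^{-k}j_k^{(2)}\chi_2(r_\tau(y))\,\chi_2(P^k|t-p_\tau|).$$

Since $P>1/\rho$ and $Q>P^s$, the functions $p$ and $\omega$ are continuously differentiable and $q\in C^s$. Define

$$h(t,y)=(t,\ q(t,y)),\qquad f(t,y)=\omega(y)-|t-p(y)|.$$

Suppose that $\nabla_yq(t,y)\ne0$. Then $2<r_\tau(y)<3$ and $|t-p_\tau|<3P^{-k}$ for some $\tau$. At such a point $p(y)=p_\tau$ and $\omega(y)=3P^{-k}$, so $f>0$. Consequently, on the open set $\{f<0\}$ the function $q$ locally depends on $t$ alone. The image $h(\{f<0\})$ is thus a countable union of graphs of continuous functions, and is null.

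Take $b\in[0,1]^2$ outside this image, so that $f\ge0$ on $\Omega(b)$. Let $y\in K$ have the word formed by the digits of $b^{(1)}$ in base $P$ and of $b^{(2)}$ in base $Q$, and put $x=(b^{(1)},y)$. For each initial segment $\tau$ of this word, $|b^{(1)}-p_\tau|\le P^{-k}$. Hence $h(x)=b$ and $f(x)=0$, so $x$ is a global minimum point. Every term of the three series is constant near $x$, and therefore

$$f'(x,g)=-|g^{(1)}|,\qquad h'(x,g)=(g^{(1)},0).$$

As in Example 1, no $\lambda$ satisfies (7). This completes the proof of Theorem 5. ∎

**Remark.** Both gains in Theorem 2 occur on sets of levels of positive measure. For the removal of hypothesis (2) this is shown by Example 2. For the stronger conclusion, take $p$ from (14) and put $h(t,y)=t$, $f(t,y)=-|t-p(y)|$. The points $(p(y),y)$, $y\in K$, occur at every level in $[0,1]$. They satisfy (2)–(6), but none of them satisfies (7). Theorem 2 thus excludes them as local minimum points at almost every level, whereas conditions (3) and (6) exclude none of them.
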